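# Near-Optimal Regret with Polylogarithmically Many Non-Greedy Rounds in Smooth One-Dimensional Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizing a noisy function over a continuous domain is usually thought to require frequent departures from the arm that currently looks best. Nuara et al. (AAMAS 2020) state a regret bound for a family of Gaussian Process bandit algorithms that includes the *greedy* rule, which always maximizes the posterior mean. For that rule the bound is false. We determine how close to true it can be made for nondegenerate priors with $C^3$ paths on an interval, such as the squared exponential prior and the Matérn priors with $\nu>3$.

We construct a deterministic algorithm that, without knowing the horizon, almost surely has regret $\sqrt T(\log T)^{O(1)}$ and is exactly greedy in all but $(\log T)^{O(1)}$ of the first $T$ rounds. Conversely, when the maximizer is interior, no algorithm attains such regret with $o(\log T/\log\log T)$ non-greedy rounds, except on a null event. Both results are asymptotic, with constants that depend on the sample path.

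## KEYWORDS

Gaussian Process; Multi-armed Bandit; Greedy Algorithms; Lower Bounds

## 1 INTRODUCTION

Choosing an advertising budget or a price day after day amounts to maximizing an unknown function from noisy evaluations. In the Gaussian Process Multi-Armed Bandit (GPMAB) setting, the function is drawn from a Gaussian Process (GP), and the learner is charged its cumulative loss, the *regret*. The simplest rule is to be greedy and pull a maximizer of the posterior mean $\mu_{t-1}$. Any other choice knowingly gives up expected reward, so it is natural to ask how often one must make it.

Nuara et al. [10] study the rules
$$x_t\in\arg\max_x\ \mu_{t-1}(x)+\sqrt{\beta_t}\sum_{x'}w_t(x,x')S_t(x,x'),\tag{1}$$
where the weights are nonnegative with sum at most one, and $S_t$ lies between zero and the largest posterior standard deviation. They state that every such rule has regret $O(\sqrt{\gamma_TT})$ with high probability, up to logarithms and the factor $\sqrt{\beta_T}$, where $\gamma_T$ is the maximum information gain. They point out that this covers $w_t=0$, so that no exploration would be needed at all.

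The greedy rule can get stuck, so this statement fails. Standard reasoning suggests that it fails by a wide margin. Regret $\sqrt T$ requires locating the maximizer to within $T^{-1/4}$, and measuring a slope that accurately takes about $\sqrt T$ exploratory samples.

We show that on an interval the statement is nevertheless almost true. The exploratory samples do not have to measure the slope. They only have to displace the greedy arm, and the greedy rounds then make the measurement. Under the smoothness and nondegeneracy conditions of Assumption 1, our contributions are:

- a lower bound for all policies: almost surely, if the maximizer is interior and the regret is $\sqrt T(\log T)^{O(1)}$, then the number of non-greedy rounds is not $o(\log T/\log\log T)$ (Theorem 1);
- the Nudged Greedy algorithm, which almost surely attains this regret with $(\log T)^{O(1)}$ non-greedy rounds (Theorem 2).

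The logarithmic exponents in the construction are large. It is an existence result and is not intended as a practical method.

## 2 RELATED WORKS

One line of work bounds the regret in the GPMAB setting. Srinivas et al. [14] analyze GP-UCB in terms of $\gamma_T$. Scarlett [12] shows that, for smooth priors on an interval, the best expected regret lies between orders $\sqrt T$ and $\sqrt{T\log T}$. Iwazaki [6] obtains $\sqrt T$ up to logarithms for GP-UCB with squared exponential and sufficiently smooth Matérn kernels. These analyses do not limit the number of non-greedy rounds. De Ath et al. [4] give empirical support for mostly greedy rules.

A second line repairs the greedy rule in parametric models, where its failure goes back to Lai and Robbins [9]. Rusmevichientong and Tsitsiklis [11] obtain regret $\sqrt T$ on strongly convex action sets with order $\sqrt T$ forced rounds. In pricing, den Boer and Zwart [5] and Keskin and Zeevi [7] force the dispersion of the actions to grow at about the rate $\sqrt T$. We borrow this dispersion statistic from them. Bastani et al. [2] show that diverse random contexts can replace exploration, but our setting has no contexts.

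A third line counts the payments that make myopic users explore. With finitely many arms, order $\log T$ is necessary and sufficient for logarithmic regret [16]. The bounds for linear [15] and Lipschitz [3] bandits are polynomial in $T$. Schiffer and Sellke [13] amplify a small amount of exploration on the unit ball by controlling what users learn about the history. Their amplification is the closest idea to ours, although our greedy arm is always computed from the full history.

To our knowledge, no earlier algorithm attains near-$\sqrt T$ regret for the priors considered here with a subpolynomial number of non-greedy rounds.

## 3 PROBLEM STATEMENT

At round $t$ a policy pulls $x_t\in[0,1]$ and observes $y_t=f(x_t)+\epsilon_t$. Here $f\sim GP(0,k)$, the noise is i.i.d. $\mathcal N(0,\lambda)$, and $k$ and $\lambda>0$ are known. After rescaling we take $\lambda=1$. Round $t$ is *greedy* if $x_t$ maximizes $\mu_{t-1}$. With $x^*$ the maximizer of $f$, we study
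$$R_T=\sum_{t\le T}\big(f(x^*)-f(x_t)\big),\qquad N_T=\#\{t\le T:\text{round $t$ is not greedy}\}.$$

**Assumption 1.** *The paths of $f$ are in $C^3[0,1]$. The vector $(f(x),f'(x),f''(x))$ has nonsingular covariance for every $x$, and $\mathrm{Var}(f(x)-f(x'))>0$ for $x\ne x'$.*

The squared exponential kernel and the Matérn kernels with $\nu>3$ qualify, since they have $C^3$ paths and a positive spectral density.

The last condition makes $x^*$ almost surely unique [8, Lemma 2.6]. By Bulinskaya's lemma [1], a $C^1$ process with uniformly bounded marginal densities almost surely has no zero at which its derivative also vanishes. We apply this to $f'$. Almost surely, either $x^*$ is interior and $f''(x^*)<0$, or $x^*$ is an endpoint and $f'(x^*)\ne0$.

*Gaussian Process.* Let $\mathcal F_t$ contain the first $t$ observations and the arms $x_1,\dots,x_{t+1}$. Write $\mathrm{Cov}_t$ for the posterior covariance and $k_t$ for the posterior kernel. Let $\sigma_t(x)$, $s_t(x)$, $h_t(x)$ be the posterior standard deviations of $f(x)$, $f'(x)$, $f''(x)$. These functions depend only on the arms, and $s_t(x^*)$ means the function $s_t$ evaluated at $x^*$.

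Let $\bar x_t$ be the average of $x_1,\dots,x_t$. Let $\hat x_t$ be a maximizer of $\mu_t$, equal to $x_{t+1}$ if that round is greedy. The posterior update is
$$\mu_{t+1}=\mu_t+\xi_{t+1}\psi_t,\qquad k_{t+1}=k_t-\psi_t\otimes\psi_t,\qquad \psi_t=\frac{k_t(\cdot,x_{t+1})}{\sqrt{1+\sigma_t^2(x_{t+1})}},\tag{2}$$
where $\xi_{t+1}$ is standard normal given $\mathcal F_t$. As a closed martingale, $\mu_t$ converges almost surely in $C^3$ to a limit $\mu_\infty$.

The reproducing kernel Hilbert space $\mathcal H$ of $k$ embeds continuously in $C^3$. Give it the inner product $\langle g,\tilde g\rangle_t=\langle g,\tilde g\rangle_{\mathcal H}+\sum_{i\le t}g(x_i)\tilde g(x_i)$. For a continuous linear functional $\Lambda$ on $C^3$, the function $\phi=\mathrm{Cov}_t(\Lambda f,f(\cdot))$ satisfies the standard identities
$$\langle\phi,g\rangle_t=\Lambda g\quad(g\in\mathcal H),\qquad \sqrt{\mathrm{Var}_t(\Lambda f)}=\|\phi\|_t=\sup_{\|g\|_t\le1}\Lambda g.\tag{3}$$
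By Assumption 1 and compactness, for every $x$ there are $g_0,g_1,g_2\in\mathcal H$ of uniformly bounded norm with
$$g_n(z)=(z-x)^n+O(|z-x|^3).\tag{4}$$

**Lemma 1.** *For every policy, with $C$ depending only on the kernel:*

*(a) $\sigma_t,s_t,h_t$ are nonincreasing in $t$, bounded by $C$, and $C$-Lipschitz. On any interval, $\max h_t$ is a Lipschitz constant for $s_t$.*

*(b) $s_t(x)^{-2}\le C(1+\sum_{i\le t}(x_i-x)^2)$ and $h_t(x)^{-2}\le C(1+\sum_{i\le t}(x_i-x)^4)$.*

*(c) $\sigma_t(x)\le t^{-1/2}+s_t(x)|x-\bar x_t|+\frac Ct\sum_{i\le t}(x_i-x)^2$. If $n$ of the first $t$ arms are within $\varepsilon$ of $x$, then $\sigma_t(x)\le n^{-1/2}+C\varepsilon$.*

*(d) $h_t(x)^3\le C\max_z|\mathrm{Cov}_t(f''(x),f(z))|/h_t(x)\le C\max\sigma_t$.*

*Proof.* We use (3). If $\|g\|_t\le1$, then $\|g\|_{C^3}\le C$ and $\sum_i g(x_i)^2\le1$. The mean value theorem gives (a). Averaging the Taylor expansions of $g(x_i)$ around $x$ gives (c). Testing with $g_1$ and $g_2$ gives (b). For (d), apply the interpolation inequality $\|g''\|_\infty^3\le C\|g\|_\infty\|g\|_{C^3}^2$ to $g=\mathrm{Cov}_t(f''(x),f(\cdot))/h_t(x)$, and then Cauchy–Schwarz. □

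*Conventions.* In the proofs $T=2^j$, and *block $j$* consists of rounds $T+1,\dots,2T$. Statements hold almost surely for all large $j$, and constants may depend on the sample path.

Both main proofs use a parameter $m=j^p$. We write $A\lesssim B$ if $A\le j^cB$ with $c$ **independent of $p$**, and $A\approx B$ if $A\lesssim B\lesssim A$. Only finitely many exponents $c$ occur. We fix the integer $p$ so large that every bound $A\lesssim m^{-1/10}B$ below implies $A=o(B)$. The notation $\tilde O$ hides powers of $j$ that may depend on $p$.

*Typical events.* A normal variable with standard deviation $s$ lies in $[-\eta s,\eta s]$ with probability at most $\eta$. With Gaussian tail bounds, Markov's inequality and the Borel–Cantelli lemma, this gives the following for every policy.

- **(G1)** Eventually $|\xi_t|\le\log t$, and $|f'(x)-\mu_t'(x)|\le s_t(x)\log t$ for all $x\in\{\hat x_t\}\cup\{x_i,\bar x_i:i\le t\}$.
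- **(G2)** Eventually $|f'(x)|\ge s_T(x)/j^2$ for $x\in\{\hat x_T,\bar x_T\}$.
- **(G3)** Let $E_j(\eta)$ be the event that $|f'(x_{t+1})|\le\eta s_t(x_{t+1})$ in at least half the rounds of block $j$. Then $\mathbb P(E_j(\eta))\le2\eta$.

The truncated innovation $\tilde\xi_t=\xi_t\mathbf 1\{|\xi_t|\le\log t\}$ is conditionally centered and eventually equals $\xi_t$.

## 4 LIMITS OF GREEDY ALGORITHMS IN THE GPMAB SETTING

### 4.1 Finite Domain

The proof of Theorem 1 in [10] bounds $\frac12\sum_t\max_x\log(1+\sigma_{t-1}^2(x))$ by $\gamma_T$. However, $\gamma_T$ controls only the variances at the arms actually pulled.

A familiar example shows that the conclusion fails too. Take the squared exponential kernel on a finite set of at least two points. After $t$ pulls of $x_1$, we have $\mu_t(x)=k(x,x_1)(y_1+\dots+y_t)/(t+1)$. With positive probability, $0<f(x_1)<\max f$ and all these partial sums are positive. The greedy rule then never leaves $x_1$ and has linear regret, while $\gamma_T=O(\log T)$.

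### 4.2 Compact Domain

On an interval the failure is stronger. The greedy rule freezes again after every intervention, however much has been learned.

**Theorem 1.** *Under Assumption 1, consider any policy, possibly randomized. Almost surely on the event that $x^*\in(0,1)$ and $R_T\le\sqrt T(\log T)^{O(1)}$,*
$$\limsup_{T\to\infty}\ N_T\,\frac{\log\log T}{\log T}>0.$$

*Proof.* By a countable union we may fix the exponent in the regret bound. We may also assume $N_t\le\log t$ for all large $t$, since otherwise we are done. The maximum is unique and nondegenerate, so
$$\sum_{i\le2T}(x_i-x^*)^2\lesssim\sqrt T.\tag{5}$$

*Step 1: the greedy arms converge to $x^*$.* Given $\mathcal F_\infty$, the continuous process $f-\mu_\infty$ has variance $\lim_t\sigma_t^2$. It vanishes on a countable dense subset of the set where this variance is zero, and hence on that whole set. The same holds for $f''-\mu_\infty''$ and $\lim_th_t$.

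By Lemma 1(c), it follows that $\mu_\infty=f$ at every accumulation point of the arms. By (5), $x^*$ is such a point. An accumulation point $z$ of the greedy arms maximizes $\mu_\infty$, so $f(z)\ge f(x^*)$ and $z=x^*$.

*Step 2: $h_t(x^*)\to0$.* Suppose not. A weak limit of the extremal functions in (3) gives $g\in\mathcal H$ with $g''(x^*)>0$ and $\sum_ig(x_i)^2\le1$. Then $g(x^*)=0$, and $|g(x)|\ge(x-x^*)^2/C$ near $x^*$. Hence $\sum(x_i-x^*)^4$ is finite over the greedy rounds, and $\sum_{i\le t}(x_i-x^*)^2=o(\sqrt t)$.

So at least half the arms of block $j$ are within $o(T^{-1/4})$ of $x^*$. At these arms $|f'|=o(T^{-1/4})$, while $s_t\ge T^{-1/4}$ by Lemma 1(b). Thus, for every $\eta>0$, the event $E_j(\eta)$ holds for all large $j$. By (G3) and Fatou's lemma this has probability zero.

Consequently $\mu_\infty''(x^*)=f''(x^*)$, and eventually $\mu_t''\le-1/C$ on a fixed neighborhood of $x^*$.

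*Step 3: rates.* Eventually $E_j(j^{-2})$ fails. By (5), block $j$ then contains an arm $z$ with $|z-x^*|+s_{2T}(z)\lesssim T^{-1/4}$. For $2T\le t\le4T$, (G1) gives $|\mu_t'(x^*)|\lesssim T^{-1/4}$. By Step 2 and Lemma 1(a,c), whenever round $t+1$ is greedy,
$$|\hat x_t-x^*|+s_t(\hat x_t)\lesssim t^{-1/4},\qquad \frac{1-o(1)}t\le\sigma_t^2(\hat x_t)\lesssim\frac1t.\tag{6}$$
The lower bound comes from testing (3) with the function $g_0$ based at $x^*$.

*Step 4: one greedy round.* Put $\Gamma_t(x)=\mathrm{Cov}_t(f'(x),f(x))$ and $G_t=\Gamma_t(\hat x_t)$. Suppose that rounds $t+1$ and $t+2$ are greedy. Abbreviate $\sigma=\sigma_t(\hat x_t)$, $s=s_t(\hat x_t)$, $\xi=\xi_{t+1}$ and $\Delta=\hat x_{t+1}-\hat x_t$, and let $H=-\mu_t''(\hat x_t)\sqrt{1+\sigma^2}$.

We have $|G_t|\le s\sigma$, and strong concavity gives $|\Delta|\le C|\xi G_t|$. Between $\hat x_t$ and $\hat x_{t+1}$, therefore, $s_t\le2s$, $\sigma_t\le2\sigma$, $h_t=o(1)$ and $|\psi_t''|=o(\sigma)$. Expanding $\mu_{t+1}'(\hat x_{t+1})=0$ yields
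$$\Delta=\xi G_t/H+o(1)\,\xi^2|G_t|\sigma.\tag{7}$$

Next we expand $\Gamma_{t+1}$ around $\hat x_t$. By (2),
$$\Gamma_{t+1}(\hat x_t)=\frac{G_t}{1+\sigma^2},\qquad \Gamma_{t+1}'(\hat x_t)=s^2+o(\sigma).$$
On the segment, $\Gamma_{t+1}''=3\,\mathrm{Cov}_{t+1}(f'',f')+\mathrm{Cov}_{t+1}(f''',f)=o(s)+O(\sigma)$. Let $b=\Gamma_{t+1}'(\hat x_t)/H$, which is $\mathcal F_t$-measurable and satisfies $s^2\le C|b|+\sigma$. Then
$$G_{t+1}=G_t\big[1-\sigma^2+\xi b+o(1)(1+\xi^2)(b^2+\sigma^2)\big].$$
Taking square roots gives $|G_{t+1}|^{1/2}\le Q_t|G_t|^{1/2}$, where
$$Q_t=1-\frac{\sigma^2}2+\frac{\tilde\xi b}2-\frac{\tilde\xi^2b^2}8+\frac{(1+\tilde\xi^2)(b^2+\sigma^2)}{100},\qquad \mathbb E[Q_t\mid\mathcal F_t]\le1-0.48\,\sigma^2.$$

*Step 5: freezing.* Let $K$ be the power of two in $[m,2m)$. Suppose that rounds $T+1,\dots,K^2T+1$ are all greedy.

Start the product of the factors $Q_t/\mathbb E[Q_t\mid\mathcal F_t]$ at time $T$, and stop it when $b$ is undefined or $|b|+\sigma>t^{-1/3}$. This is a nonnegative martingale of mean one, so for all large $j$ it stays below $j^2$. By (6), it is not stopped during our greedy stretch, and
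$$|G_t|\le j^4|G_T|(T/t)^{0.9}\lesssim T^{0.15}t^{-0.9}.$$

Put $T_1=KT$ and sum (7) over $T_1\le t<KT_1$. The remainders add up to $\lesssim K^{-0.15}T_1^{-1/4}$. The martingale part has predictable variance at most $V=K^{-0.2}T_1^{-1/2}$. If we stop it before its variance exceeds $V$, Doob's inequality shows that it exceeds $j\sqrt V$ with probability at most $j^{-2}$. Together with (6) at time $KT_1$, this gives
$$|\hat x_{T_1}-x^*|\lesssim K^{-0.1}T_1^{-1/4}.$$
But (G2), Lemma 1(b), (5) and (6) give $|\hat x_{T_1}-x^*|\gtrsim T_1^{-1/4}$, a contradiction.

Hence, for all large $j$, some round in $(T,2K^2T]$ is not greedy. This window spans $O(\log j)$ blocks, so $N_T=\Omega(j/\log j)$. □

## 5 THE NUDGED GREEDY ALGORITHM

Suppose that the greedy rule was frozen for a long time at $a_0$ and is now frozen at $a$. These two stays measure a secant slope, which is essentially $f'$ at their midpoint. Thus $f'(a)$ is about the secant slope plus $\frac12(a-a_0)f''(a)$.

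Very little is known about $f''(a)$, so a single distant sample can move its estimate by an inverse power of $\log T$. Through the *lever* $a-a_0$, that sample moves the greedy arm by about $T^{-1/4}$, up to logarithms. Its direct effect on the slope would be only about $T^{-1/2}$.

Algorithm 1 uses such samples, called *nudges*, to keep the greedy arm out of a small zone around $a$. In block $j$ its parameters are
$$m=j^p,\qquad r=m^6T^{-1/4},\qquad \zeta=rm^{-9},\qquad \kappa=m^{-43}.$$
The index $t$ counts the rounds played so far. A block ends at $t=2T$ whichever step is running, and ties go to the smallest arm.

**Algorithm 1** Nudged Greedy

```
Play greedily in rounds 1,...,8.
for j = 3, 4, ... do
  T ← 2^j;  a ← average of x_1,...,x_T
  The block is active if the greedy arm is interior and s_T(a) > r.

  1. if the block is active, or none of the previous ⌊√j⌋ blocks was:
       while h_t(a) > m^(-14) or fewer than log2(j) surveys were ever played:
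         pull a maximizer of σ_t                              (survey)

  2. if the block is active:
       while s_t(a) > r/m and t < 7T/4:
         if |μ_t'(a)| ≤ ζ, the block has had fewer than 1/(κj)^2 nudges,
            and some z has |Cov_t(f''(a), f(z))| = κ h_t(a):
           pull z                                             (nudge)
         else play greedily

  3. if the block is active and still s_t(a) > r/m:
       until the block ends, alternate between
       a ± T^(-1/4), clipped to [0,1]                         (fallback)

  4. Play greedily until the block ends.
```

The fallback secures the regret bound. The main task is to show that it is used only finitely often. We call greedy and fallback rounds *local*, and write $a_j,r_j$ when the block matters. Note that $Tr^4=m^{24}$.

### 5.1 Localization

Let $I_j=[x^*-j^2r,\ x^*+j^2r]$.

**Lemma 2.** *Almost surely $\mu_t\to f$ in $C^3$, and there are $O(m^{126})$ surveys and nudges up to the end of block $j$. If $x^*$ is interior, then for large $j$ and $T\le t\le2T$:*

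*(a) $s_{2T}(a_j)\le r$, and $s_{2T}(a_j)\le r/m$ if the block is active;*

*(b) $I_j$ contains $a_{j-1}$, $\hat x_t$, $\bar x_t$ and the local arms of block $j$;*

*(c) $h_t\le2m^{-14}$ on $I_j$.*

*Proof.* Among $n$ surveys, some interval of length $n^{-1/3}$ contains at least $n^{2/3}/2$. Applying Lemma 1(c) at the last of these gives $\max\sigma_t\le Cn^{-1/3}$ from then on. By Lemma 1(d), the condition $h_t(a)>m^{-14}$ then forces $n\le Cm^{126}$. Nudges are capped, so the count follows.

Step 1 is completed in some block with index in $[j-\sqrt j,j]$. Hence there are infinitely many surveys, $\max\sigma_t\to0$, and $\mu_\infty=f$.

Now let $x^*$ be interior. Put $d_j=|a_j-x^*|$ and $\hat d_j=\max_{T\le t\le2T}|\hat x_t-x^*|$, so that $\hat d_j\to0$. The fallback occupies at most a quarter of a block, so
$$d_{j+1}\le\tfrac58d_j+\tfrac12\hat d_j+T^{-1/4}.\tag{8}$$
Thus $d_j\to0$, and eventually no clipping occurs.

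After a fallback, every $g$ with $\|g\|_{2T}\le1$ has $|g(a\pm T^{-1/4})|\le\sqrt{8/T}$. Therefore $|g'(a)|\le CT^{-1/4}\le r/m$. Without a fallback, (a) holds by construction.

For $2T\le t\le4T$, (a) and (G1) give
$$|\hat x_t-x^*|\le C|(\mu_t-f)'(x^*)|\le Cjr_j+C\|\mu_t''-f''\|_\infty d_j.$$
So (8) becomes $d_{j+1}\le\frac58d_j+o(1)d_{j-1}+O(jr_j)$. Since $r_{j+1}/r_j\to2^{-1/4}>5/8$, we get $d_j+\hat d_j=O(jr_j)$, which gives (b).

Finally, Step 1 was completed in a block $j'\in[j-1-\sqrt j,\,j-1]$. Hence $h_t(a_{j'})\le(1+o(1))m^{-14}$. Every point of $I_j$ is within $T^{-1/5}$ of $a_{j'}$, so (c) follows from Lemma 1(a). □

Until Theorem 2 we assume that $x^*$ is interior. For $x\in I_j$ and $T\le t\le2T$, Lemmas 1 and 2 give
$$\sum_{i\le t}(x_i-x)^2\lesssim Tr^2,\quad \sum_{i\le t,\ \text{local}}(x_i-x)^4\lesssim m^{24},\quad s_t(x)\lesssim r,\quad \sigma_t(x)=\tilde O(T^{-1/2}).\tag{9}$$

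Define the *dispersion* and the *lever* by
$$J_t=\sum_{i\le t}(x_i-\bar x_t)^2,\qquad \ell_t=\frac1{2J_t}\sum_{i\le t}(x_i-\bar x_t)^3.$$
We have $J_{t+1}-J_t=\frac t{t+1}(x_{t+1}-\bar x_t)^2$. Lemma 1(b), (9) and Cauchy–Schwarz give
$$r^{-2}\lesssim J_t\lesssim m^{24}r^{-2},\qquad |\ell_t|\lesssim m^{12}J_t^{-1/2}.\tag{10}$$

### 5.2 Uncertainty about Slope and Curvature

**Lemma 3.** *Let $T\le t\le2T$, $x\in I_j$, $e=x-\bar x_t$ and $z\in[0,1]$. Uniformly in these:*

*(a) $s_t(x)^2=(1+o(1))/J_t$;*

*(b) $\mathrm{Cov}_t(f'(x),f(z))=(e-\ell_t)\,\mathrm{Cov}_t(f''(x),f(z))+\tilde O(T^{-1/2})$;*

*(c) $|\mathrm{Cov}_t(f'(\bar x_t),f(x))|\le2|e|/J_t+2m^{-14}\sqrt{J_t}/t+\tilde O(T^{-1})$;*

*(d) $|\mathrm{Cov}_t(f''(\bar x_t),f(x))|\le h_t(\bar x_t)^2\big(J_t/t+|\ell_te|+e^2\big)+\tilde O(T^{-3/4})$.*

*Proof.* Take $\phi$ as in (3) and write $\phi_n=\phi^{(n)}(\bar x_t)$. Let $u_i=x_i-\bar x_t$. Then $\sum u_i=0$, $\sum|u_i|^3=\tilde O(T^{1/4})$ and $\sum u_i^4=\tilde O(1)$.

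Test (3) with $g_1$ and $g_0$ based at $\bar x_t$. By Cauchy–Schwarz, dropping $\langle\phi,g_n\rangle_{\mathcal H}$ and replacing $g_n(x_i)$ by $u_i^n$ costs $\tilde O(\|\phi\|_t)$. Expanding $\phi(x_i)$ to second order then gives
$$J_t(\phi_1+\ell_t\phi_2)=\Lambda g_1+\tilde O(\|\phi\|_t),\qquad t\phi_0+\tfrac12J_t\phi_2=\Lambda g_0+\tilde O(T^{1/4}\|\phi\|_t).\tag{11}$$

For $\Lambda f=f(z)$, the first identity gives $\phi_1=-\ell_t\phi_2+\tilde O(T^{-1/2})$. Taylor's formula gives (b).

For $\Lambda f=f''(\bar x_t)$, put $h=h_t(\bar x_t)$. Then $\phi_2=h^2$ and $\Lambda g_0=\Lambda g_1=0$, so
$$\phi_1=-\ell_th^2+\tilde O(T^{-1/2}),\qquad \phi_0=-h^2J_t/(2t)+\tilde O(T^{-3/4}).$$
Taylor's formula gives (d).

For $\Lambda f=f'(\bar x_t)$, we have $\|\phi\|_t=\tilde O(T^{-1/4})$ and $\phi_1=s_t(\bar x_t)^2$. By symmetry, $\phi_2$ equals the $\phi_1$ of the previous case. Therefore
$$s_t(\bar x_t)^2=1/J_t+\ell_t^2h^2+\tilde O(T^{-3/4}),\qquad \ell_t^2h^2\lesssim m^{-4}/J_t.$$
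Also $|s_t(x)-s_t(\bar x_t)|\le2m^{-14}|e|\lesssim m^{-2}J_t^{-1/2}$. This proves (a). For (c), use $|\phi'|\le2/J_t$ on $I_j$, and insert $|\phi_2|\le s_t(\bar x_t)h$ into the second identity in (11). □

Nudges use up uncertainty about the curvature. The next lemma shows that enough of it always remains.

**Lemma 4.** *For $T\le t\le2T$, we have $h_t\approx m^{-14}$ on $I_j$, and an arm $z$ as required in Step 2 exists.*

*Proof.* Let $P_t=h_t(x^*)^{-2}$. Lemma 1(b) gives the crude bound $P_t=\tilde O(1)$. By Lemma 1(a), $h_t=(1+o(1))P_t^{-1/2}$ on $I_j$. By (2), pulling $x$ gives
$$P_{t+1}\le(1+\sigma_t^2(x))P_t,\qquad P_{t+1}-P_t\le P_t^2\,\mathrm{Cov}_t(f''(x^*),f(x))^2.$$
We consider each kind of round.

*Local rounds.* By (9), replacing $f''(x^*)$ by $f''(\bar x_t)$ changes the covariance by $\tilde O(T^{-3/4})$. By Lemma 3(d) and (10), the local rounds of block $j$ increase $P$ by a total
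$$\lesssim Tr^4+m^{24}\sum_t\frac{J_{t+1}-J_t}{J_t}\lesssim m^{24}.$$

*Nudges.* Each multiplies $P$ by at most $1+4\kappa^2$. By the cap, the product of these factors over all blocks is finite.

*Surveys.* One played while $h_t(a)>m^{-14}$ ends with $P\le Cm^{28}$. There are at most $1+\log_2j$ others, and eventually each at most doubles $P$.

Counting from the last survey of the first kind, or from a fixed time if there is none, we get $P_t\lesssim m^{28}$. With Lemma 2(c), this proves the first claim.

The continuous function $z\mapsto|\mathrm{Cov}_t(f''(a),f(z))|/h_t(a)$ has maximum $\gtrsim m^{-42}$ by Lemma 1(d). At $z=a$ it is at most $\sigma_t(a)=\tilde O(T^{-1/2})$. Hence it takes the value $\kappa$. □

### 5.3 Renewal of the Lever

After an active block, the greedy arm moves close to $x^*$ and freezes again. The point it left then provides the lever for the next active block.

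**Lemma 5.** *Let block $j$ be active, with $j$ large. Then there is a next active block $j'$, and throughout its Step 2 we have $|\ell_t|\gtrsim(m')^{10}r'$, where primes denote the parameters of block $j'$.*

*Proof.* We first record two facts about any late active block. By Lemmas 2(a) and 3(a), $\frac12r^{-2}\le J_T\le2r^{-2}$. Moreover $J_t\ge T(\bar x_t-a)^2$ for $t\ge T$, so within the block
$$\sum_{i\le t}(x_i-a)^2\le3J_t\le6m^2r^{-2}\qquad\text{as long as }s_t(a)>r/m.\tag{12}$$
Also, (G1) and Lemma 3(a) give, at all large times,
$$|\hat x_t-x^*|\le C|f'(\hat x_t)|\lesssim J_t^{-1/2}.\tag{13}$$

*The greedy arm leaves $a$.* Let $\tau\in[T,2T]$ be the time at which Steps 2 and 3 of block $j$ end. A fallback adds $\sqrt T/4$ to the sum in (12), and $r^{-2}=m^{-12}\sqrt T$. With or without a fallback, therefore,
$$\sum_{i\le\tau}(x_i-a)^2\le\sqrt T,\qquad J_\tau\ge\tfrac12m^2r^{-2}.\tag{14}$$
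So block $j+1$ is inactive and entirely greedy. By (13), the arms of rounds $\tau+1,\dots,4T$ are within $\lesssim r/m$ of $x^*$. The first $T$ arms have mean $a$, and $|a-x^*|\ge r/(Cj^2)$ by (G2). Comparing these two groups of arms and writing $J^*=Tr^2$, we get
$$J^*/j^5\le J_{4T}\lesssim J^*.\tag{15}$$

*It freezes again.* Let $T'$ be the start of the next active block, or infinity if there is none. Let $\theta$ be the minimum of $T'$, $m^{49}T$, and the first time at which $J_t>mJ^*$. Only $O(\log j)$ blocks are involved. Hence $m$ changes by a factor $1+o(1)$, and all rounds in $(\tau,\theta]$ are greedy.

For $4T\le t<\theta$, put $W_t=t\mu_t'(\bar x_t)$ and $e_t=x_{t+1}-\bar x_t$. Since $\mu_t'(x_{t+1})=0$, strong concavity gives $|e_t|\le C|W_t|/t$. Taylor's formula at $\bar x_t$ gives
$$(t+1)\mu_t'(\bar x_{t+1})-t\mu_t'(\bar x_t)=\mu_t'(x_{t+1})+O(e_t^2)=O(e_t^2).$$
Hence
$$W_{t+1}-W_t=v_t\xi_{t+1}+O(e_t^2),\qquad v_t=(t+1)\psi_t'(\bar x_{t+1}),$$
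where $v_t$ is $\mathcal F_t$-measurable. By Lemma 3(c),
$$|v_t|\le C|W_t|/J_t+Cm^{-14}\sqrt{J_t}+\tilde O(1).$$

Define the martingale $Z_t=W_{4T}+\sum_{4T\le i<t}v_i\tilde\xi_{i+1}$, and put $\omega=Tr/m$ and $\alpha=j^6/J^*$. Up to time $\theta$ we have $|Z_t-W_t|=\tilde O(\sqrt T)=o(\omega)$. Since $\omega/J^*=m^{-13}\sqrt{J^*}$, (15) gives, for $t<\theta$,
$$|v_t|\le\alpha(|Z_t|+\omega).\tag{16}$$

Stop $Z$ when (16) first fails, and let $\Psi(z)=\sqrt{z^2+\omega^2}$. Each step of $Z$ is $o(\Psi(Z_t))$, and $\Psi''=\omega^2/\Psi^3$. So the conditional drift of $\Psi(Z_t)$ is at most $C_0\alpha^2\omega$, with $C_0$ absolute. For $t\le n$, the process $\Psi(Z_t)+C_0\alpha^2\omega(n-t)$ is therefore a nonnegative supermartingale.

Apply the maximal inequality with failure probability $j^{-3}$ to each power of two $n\in[4T,2m^{49}T]$, and then Borel–Cantelli. We have $|W_{4T}|\lesssim Tr$ and $\alpha^2\omega\lesssim rm^{-25}$, so
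$$|e_t|\lesssim rT/t+rm^{-25}\qquad(4T\le t<\theta).$$
Summing the squares gives $J_\theta\lesssim J^*$. In particular, the threshold $mJ^*$ is not reached.

By Lemma 3(a), an inactive block starting in $(m^{49}T/2,\ m^{49}T]$ would have dispersion $\gtrsim m^{1/2}J^*$. Therefore $\theta=T'$. Since $(r')^{-2}\approx J_{T'}\approx J^*$, we conclude that
$$r'\approx rm^{-12},\qquad m'=(1+o(1))m.$$

*The old point dominates the third moment.* Let $t$ be a time in Step 2 of block $j'$. Then $J_t\lesssim m^2J^*$ by (12), and $|\bar x_t-x^*|\lesssim rm^{-12}$. Thus $\delta=a-\bar x_t$ satisfies $|\delta|\approx r$. Split $\sum_{i\le t}(x_i-\bar x_t)^3$ into three parts.

- The rounds $i\le\tau$ contribute $\tau\delta^3+O\big(\delta^2\sum_{i\le\tau}|x_i-a|+\sum_{i\le\tau}|x_i-a|^3\big)$. By Cauchy–Schwarz, (9) and (14), the error is $\lesssim r^2T^{3/4}+m^{12}T^{1/4}\lesssim m^{-6}Tr^3$.
- The rounds $\tau<i\le4T$ contribute $\lesssim T(r/m)^3$ in absolute value.
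- The later greedy arms are within $\lesssim rm^{-12}$ of $\bar x_t$, by (13) and (15). They contribute $\lesssim rm^{-12}J_t\lesssim m^{-10}Tr^3$. The surveys and nudges contribute $\tilde O(1)$.

The term $\tau\delta^3$ dominates. Hence $|\ell_t|\gtrsim Tr^3/(m^2J^*)=r/m^2\approx m^{10}r'$. □

### 5.4 Regret and Number of Non-Greedy Rounds

**Theorem 2.** *There is an absolute constant $p$ such that, for every kernel satisfying Assumption 1, Nudged Greedy almost surely satisfies*
$$R_T=O\big(\sqrt T\log^{12p+2}T\big),\qquad N_T=O\big(\log^{126p}T\big)$$
*as $T\to\infty$. The implied constants depend on the sample path.*

*Proof.* It suffices to consider $T=2^j$. If $x^*$ is an endpoint, then $f'(x^*)\ne0$ and $\mu_t\to f$ in $C^1$, so eventually $\hat x_t=x^*$. No later block is active, and both bounds follow from Lemma 2.

Let $x^*$ be interior. The proof of Lemma 2 puts the local arms of block $j$ within $O(jr)$ of $x^*$. Their regret is $O(j^2Tr^2)=O(j^{12p+2}\sqrt T)$. Summing over blocks and adding the surveys and nudges gives the regret bound.

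It remains to show that there are finitely many fallbacks. Consider a late active block. By Lemma 5 and (10), throughout its Step 2,
$$m^{10}r\lesssim|\ell_t|\lesssim m^{12}r.$$
The process $X_t=\mu_t'(a)$, for $T\le t\le2T$, is a martingale with increments $q_t\xi_{t+1}$, where $q_t=\psi_t'(a)$. By (2), $\sum_tq_t^2\le s_T(a)^2$. At a nudge, Lemmas 3(b) and 4, with $|a-\bar x_t|\lesssim r$, give
$$\kappa rm^{-4}\lesssim|q_t|\le\zeta.\tag{17}$$

We count the nudges by a discrete local-time estimate. Let $\Phi$ be the even convex function with $\Phi(0)=0$ and $\Phi''=\mathbf 1_{[-2\zeta,2\zeta]}$. It is $2\zeta$-Lipschitz, so
$$\mathbb E[\Phi(X_{2T})-\Phi(X_T)\mid\mathcal F_T]\le2\zeta s_T(a).$$
The conditional drift of $\Phi(X_t)$ is always nonnegative. When $|X_t|\le\zeta$ and $|q_t|\le\zeta$, it is at least $\frac12q_t^2\,\mathbb E[\xi^2\mathbf 1\{|\xi|\le1\}]$. Markov's inequality and Borel–Cantelli therefore give
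$$\sum_{t=T}^{2T-1}q_t^2\,\mathbf 1\{|X_t|\le\zeta,\ |q_t|\le\zeta\}\le j^2\zeta s_T(a)\lesssim m^{-9}r^2.$$
By (17), the number of nudges in the block is $\lesssim\kappa^{-2}/m$. The cap is never reached, and by Lemma 4 a nudging arm always exists.

Consequently every other round of Step 2 is greedy with $|\mu_t'(a)|>\zeta$, and so has $|x_{t+1}-a|\ge\zeta/C$. By (12), the number of these rounds is at most
$$1+Cm^2r^{-2}\zeta^{-2}=1+CT/m^4.$$
Thus Step 2 ends before time $7T/4$, with $s_t(a)\le r/m$, and the fallback is not used. Lemma 2 now bounds $N_T$. □

Since $\mu_t$ is bounded along each path, the total payment $\sum_{t\le T}(\max\mu_{t-1}-\mu_{t-1}(x_t))$ that makes fully informed myopic users follow the algorithm is also almost surely polylogarithmic.

The algorithm eventually fits the form (1). By Lemma 1(b,d), $\max\sigma_t\ge(\log t)^{-O(1)}$. Hence, for a polylogarithmic $\beta_t$, a bonus of $\sqrt{\beta_t}\max\sigma_{t-1}$ on the chosen arm eventually makes it the maximizer in (1). In all but polylogarithmically many rounds one can take $w_t=0$.

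## 6 CONCLUSIONS AND FUTURE WORKS

The posterior mean alone does not guarantee sublinear regret. For smooth nondegenerate priors on an interval, overriding it in polylogarithmically many rounds almost surely gives regret $\sqrt T$ up to logarithms. At an interior maximizer, $o(\log T/\log\log T)$ overrides do not suffice.

Three questions remain open here. The first is the correct power of $\log T$. The second is the expected number of non-greedy rounds, which our bounds do not control because a rare late fallback is long. The third is the extension to higher dimensions, where the lever becomes a tensor and must be renewed in every direction.

## REFERENCES

[1] J.-M. Azaïs and M. Wschebor. 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

[2] H. Bastani, M. Bayati, and K. Khosravi. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science* 67, 3.

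[3] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. 2025. Incentivized Lipschitz bandits. arXiv:2508.19466.

[4] G. De Ath, R. M. Everson, A. A. M. Rahat, and J. E. Fieldsend. 2021. Greed is good: Exploration and exploitation trade-offs in Bayesian optimisation. *ACM Transactions on Evolutionary Learning and Optimization* 1, 1.

[5] A. V. den Boer and B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60, 3.

[6] S. Iwazaki. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *NeurIPS*.

[7] N. B. Keskin and A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62, 5.

[8] J. Kim and D. Pollard. 1990. Cube root asymptotics. *The Annals of Statistics* 18, 1.

[9] T. L. Lai and H. Robbins. 1982. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3, 1.

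[10] A. Nuara, F. Trovò, D. Crippa, N. Gatti, and M. Restelli. 2020. Driving exploration by maximum distribution in Gaussian process bandits. In *AAMAS*.

[11] P. Rusmevichientong and J. N. Tsitsiklis. 2010. Linearly parameterized bandits. *Mathematics of Operations Research* 35, 2.

[12] J. Scarlett. 2018. Tight regret bounds for Bayesian optimization in one dimension. In *ICML*.

[13] B. Schiffer and M. Sellke. 2025. Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685.

[14] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*.

[15] H. Wang, H. Xu, C. Li, Z. Liu, and H. Wang. 2021. Incentivizing exploration in linear bandits under information gap. arXiv:2104.03860.

[16] S. Wang and L. Huang. 2018. Multi-armed bandits with compensation. In *NeurIPS*.
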